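# Choosing the Slack Bus for Trading Flexibility Between Uncongested Electricity Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**—In the coupling mechanism of Khazaei, Eksin, Khatami and Garcia, operators repeatedly clear their own markets and average the prices and angles that they quote to their neighbors. One bus, the slack, has its angle fixed. We ask whether the slack can always be placed so that the mechanism converges. We answer this for the uncongested DC model with fixed reserve requirements and quadratic costs, measuring the flexibility of a bus by the slope of its supply curve. A bus with at least half of the total flexibility is a successful choice on every network. For any smaller share, there is a radial network in which one market exceeds that share and yet every choice of slack fails, for all admissible step sizes. For any given number of single-bus markets we find the sharp share that guarantees convergence; for three markets it is one fifth. Finally, if the reference angle is passed at random among the markets, with explicit probabilities, then prices and flows converge almost surely on every network. A strict-majority guarantee is also proved for nonlinear supply curves with bounded slopes.

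**Index Terms**—Market coupling, slack bus, flexibility, random walks, secant criterion.

## I. Introduction

Neighboring electricity markets can seek a joint dispatch without pooling their cost data. In the mechanism of Khazaei, Eksin, Khatami and Garcia [1], each operator clears its market against the prices and angles quoted across its tie-lines. It then moves its own quotes part of the way toward the result. The angle of one bus is set to zero, and the choice of this bus is treated as immaterial.

The choice does not affect the efficient dispatch, but it does affect the iteration. Without congestion, an area that does not contain the slack returns averages of its neighbors' prices, whatever its own costs are. Only the slack area changes its prices in response to an imbalance. A price change has to spread out from the slack, and the supply that it attracts has to travel back. The result is a cobweb process [2] with a delay set by the network.

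This paper asks how much flexibility the slack needs in order to keep that process stable, and whether a suitable slack always exists.

### A. Literature Review

The mechanism of [1] develops that of [3]. Theorem 1 of [1] asserts convergence with no condition on the slack. Its proof shows that $\|x^{k+T}-x^k\|\to0$ for each fixed $T$, which does not make the sequence Cauchy. Corollary 1 below shows that the assertion fails.

Exchanging boundary prices and angles is an established way to decompose DC optimal power flow [4]. For decompositions of this type, Conejo, Nogales and Prieto [5] prove local convergence under a spectral radius condition, which has to be checked for each instance. The closest work on our question is [6]. It scores candidate reference buses by graph measures and tests their effect on a different algorithm, analytical target cascading. We know of no published sharp guarantee for choosing the slack, and of no example in which every choice fails.

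Several of our tools come from other fields. The constant in Theorem 2 is that of the secant criterion for a cyclic feedback chain [7], [8], whose extensions in [9], [10] also concern cycles of subsystems. We prove that the same constant governs every network of single-bus markets, using a polygon argument in the style of Dmitriev and Dynkin [11]. We also use the correspondence between electrical networks and random walks [12]. Stabilization by switching among unstable systems with a stable average is a known principle [13]. The average that we construct resembles proximal decomposition [14] and distributed averaging frequency control [15].

### B. Scope and Contributions

We study the uncongested model of Section II. Costs are quadratic unless stated otherwise.

1. Convergence is decided by the zeros of one scalar function, built from a random walk on the grid (Theorem 1).
2. For $A$ single-bus markets, we determine the sharp share of flexibility above which a slack works on every network (Theorem 2).
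3. For areas of any size, one half is enough. A strict version holds for nonlinear supply curves with bounded slopes (Theorem 3).
4. No share below one half guarantees that any slack works, even if it is chosen with full knowledge of the network and the costs (Theorem 4).
5. Passing the reference among the markets, with suitable probabilities, works on every network (Theorem 5). In a multi-bus area the reference is a linear combination of that area's angles.

The positive results do not cover binding limits. The negative results carry over to the full algorithm of [1] when its limits are wide and its steps are small (Corollary 1).

## II. The Market Mechanism with a Fixed Slack Bus

### A. Uncongested Market Clearing

The buses are divided into $A\ge2$ areas $\mathcal N_a$. Line $(i,j)$ has susceptance $b_{ij}>0$, and $d_i=\sum_jb_{ij}$. Let $B$ be the Laplacian of the network. Put $W_{ij}=b_{ij}$ if $(i,j)$ is a tie-line and $W_{ij}=0$ otherwise. The matrix $M=B+W$ is block diagonal, with one block per area.

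Let $r$ be the slack bus. Given quoted prices $\delta$ and angles $\theta$, area $a$ solves

$$
\begin{aligned}
\min_{p,\hat\theta}\quad&\sum_{i\in\mathcal N_a}\Big(C_i(p_i)-\sum_jW_{ij}\,\delta_j\,(\hat\theta_i-\theta_j)\Big)\\
\text{s.t.}\quad&p_i=(M\hat\theta-W\theta)_i,\quad i\in\mathcal N_a,\qquad(\hat\delta_i)\\
&\hat\theta_r=0\quad\text{if }r\in\mathcal N_a .
\end{aligned}\tag{1}
$$

Here $p_i$ is the net injection, $C_i$ is its convex cost, and the multiplier $\hat\delta_i$ is the nodal price. The *supply curve* $\varphi_i$ gives the net injection that bus $i$ chooses at each price. It is constant at a bus without generators.

**Assumption II.1.** The network and each area are connected. The difference quotients of $\varphi_i:\mathbb R\to\mathbb R$ lie in an interval $[\underline s_i,\bar s_i]\subset[0,\infty)$. Each area has a bus with $\underline s_i>0$.

Connectedness makes $M$ positive definite. For quadratic costs, $\varphi_i$ is affine. We then call its slope $s_i$ the *flexibility* of bus $i$, and $s_i/\sum_js_j$ its *share*. We write $S=\operatorname{diag}(s_i)$.

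**Remark II.1.** Problem (1) is the clearing problem of [1] with the limits removed, the capacity prices at zero, and nodal balance imposed as an equality. The reserve required by the chance constraint is treated as fixed demand at given buses. For a single-bus area this last step loses nothing. Its balance and chance constraints merge into one constraint, whose multiplier is the quoted price $\alpha+\gamma$ of [1].

### B. The Iterative Mechanism

Together, the optimality conditions of the areas read

$$
(M\hat\delta-W\delta)_i=0\ \ (i\ne r),\qquad M\hat\theta-W\theta=\varphi(\hat\delta),\qquad\hat\theta_r=0.\tag{2}
$$

They assign a unique response $\hat x=(\hat\delta,\hat\theta)$ to each $x=(\delta,\theta)$, as shown in Appendix A. If $\hat x^k$ is the response to $x^{k-1}$, the next quotes are

$$
x^k=(1-\rho_k)x^{k-1}+\rho_k\hat x^k.\tag{3}
$$

Only the entries at the ends of tie-lines need to be communicated. Throughout, the steps are *admissible*: $\rho_k\in(0,1)$, $\sum\rho_k=\infty$ and $\sum\rho_k^2<\infty$.

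At a fixed point all prices are equal and $B\theta=\varphi(\delta)$. These are the optimality conditions of the centralized dispatch. With $\theta_r=0$ they have exactly one solution, the *efficient point*.

### C. Convergence

Consider the random walk that moves from $i$ to $j$ with probability $b_{ij}/d_i$. Let $N$ be the number of tie-line crossings that it makes up to its first visit to $r$. For complex $z$ with $|z|\ge1$, define

$$
h_i(z)=\mathbb E_i\big[z^{-N}\big],\qquad\chi_r(z)=\sum_is_i\,h_i(z)^2.\tag{4}
$$

One factor $h_i$ accounts for the price reaching bus $i$, and the other for the return of its supply.

**Theorem 1.** *Let costs be quadratic. If $\chi_r$ has no zero with $\operatorname{Re}z\ge1$, then (3) converges to the efficient point from every start. Otherwise it fails to converge from almost every start. If some zero has $\operatorname{Re}z>1$, almost every trajectory is unbounded.*

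*Proof.* See Appendix A.

We call the slack *good* in the first case. This property depends on neither the demands nor the step sizes.

## III. Placing the Slack Bus

### A. How Much Flexibility Is Enough

Define

$$
c_A=\Big(\cos\frac{\pi}{2(A-1)}\Big)^{2(A-1)},\qquad\alpha_A=\frac{c_A}{1+c_A}.
$$

Thus $\alpha_2=0$, $\alpha_3=1/5$, $\alpha_4=27/91$, and $\alpha_A\to1/2$ as $A\to\infty$.

**Theorem 2.** *Consider $A$ single-bus markets with quadratic costs.*

*(a) On every network, a slack with share greater than $\alpha_A$ is good.*

*(b) For every $\alpha\in(0,\alpha_A)$, there is a system of $A$ markets on a path in which the slack has share $\alpha$ and almost every trajectory is unbounded.*

*Proof.* See Appendix B.

In particular, the most flexible of three single-bus markets is always a good slack.

For general areas, let $u_i=\Pr_i(N=0)$. This equals $1$ at the slack and $0$ outside the slack's area.

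**Theorem 3.** *Under Assumption II.1, suppose that*

$$
\sum_i\underline s_i\,u_i^2>\sum_i\bar s_i\,(1-u_i^2).\tag{5}
$$

*This holds in particular if $\underline s_r>\sum_{i\ne r}\bar s_i$. Then (3) converges to the efficient point from every start. For quadratic costs, equality in (5) also suffices, so a bus with share at least $1/2$ is always a good slack.*

*Proof.* See Appendix C.

### B. Networks in Which No Slack Works

Theorem 2(b) exhibits one poor choice of slack. It leaves open whether a designer who knows all the data can always find a better one. The next result shows that this is impossible.

**Theorem 4.** *For every $\alpha<1/2$, there is a radial network of single-bus markets with strictly convex quadratic costs such that:*

*(a) one market has share greater than $\alpha$;*

*(b) for every choice of slack and all admissible steps, almost every trajectory of (3) is unbounded.*

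*Proof.* See Appendix D.

By Theorems 3 and 4, one half is exactly the share that guarantees the existence of a good slack. The networks of Theorem 4 are large and have widely differing susceptances. We have not tried to make them small.

The failure persists when the constraints omitted in Remark II.1 are restored.

**Corollary 1.** *Take single-bus markets with quadratic costs, a positive efficient price, and a slack that is not good. Fix a bounded set of starts with positive prices. If the generation, ramping and line limits are wide enough and $\sup_k\rho_k$ is small enough, then Algorithm 1 of [1] fails to converge from almost every start in that set.*

*Proof.* See Appendix E.

### C. Passing the Slack Among the Markets

Let $w$ be a vector supported on one area. We say that a round has *reference* $w$ if the constraint $\hat\theta_r=0$ is dropped and that area instead imposes

$$
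w^\top\hat\theta=w^\top\theta.\tag{6}
$$

For a single-bus area, (6) holds its angle at the last quoted value. Up to a common shift of all angles, this is the same as making that market the slack for one round.

For quadratic costs and $\nu>0$, define the block diagonal matrices

$$
H=M^{-1}SM^{-1},\qquad\Omega=\big(H+(\nu M)^{-1}\big)^{-1}.
$$

If $\gamma_l$ are the eigenvalues of $M^{-1/2}SM^{-1/2}$, then $\operatorname{tr}(\Omega H)=\sum_l\nu\gamma_l/(1+\nu\gamma_l)$. This increases from $0$ to $\operatorname{rank}S\ge2$, so a unique $\nu$ makes it equal to $1$. Fix that $\nu$, and write

$$
\Omega=\sum_jw_jw_j^\top,\qquad\pi_j=w_j^\top Hw_j>0,\tag{7}
$$

with each $w_j$ supported on one area. To obtain such vectors in area $a$, take the columns of $\Omega_a^{1/2}O$, where $O$ is orthogonal and has no column in the proper subspace $\ker(H_a\Omega_a^{1/2})$. The numbers $\pi_j$ sum to $\operatorname{tr}(\Omega H)=1$. Given $\nu$, each area can compute its own $w_j$ and $\pi_j$ from its own data.

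**Theorem 5.** *Let costs be quadratic. In each round, independently, use reference $w_j$ with probability $\pi_j$. Then, on every network and from every start, the prices, flows and dispatch converge almost surely to their efficient values. For single-bus markets, this rule makes market $i$ the slack with probability*

$$
\pi_i=\frac{\nu s_i}{\nu s_i+d_i}.
$$

*Proof.* See Appendix F.

On the networks of Theorem 4, the mechanism therefore diverges whichever market keeps the slack, and converges when the markets take turns in this way.

## IV. A Three-Market Example

Place single-bus markets $1,2,3$ on a path with unit susceptances, and let $s_1=s_2=1$. With the slack at market 1,

$$
h_2=\frac{z}{2z^2-1},\qquad h_3=\frac1{2z^2-1}.
$$

The zeros of $\chi_1$ satisfy $4z^4-3z^2+1+s_3=0$. Hence $\operatorname{Re}(z^2)=3/8$ and $|z|^2=\tfrac12\sqrt{1+s_3}$. Since $2(\operatorname{Re}z)^2=|z|^2+\operatorname{Re}(z^2)$, market 1 is a good slack exactly when $s_3<153/16$.

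For $s_3=10$ the outcomes are as follows.

| Slack | Outcome | Reason |
|---|---|---|
| Market 1 | diverges from almost every start | $10>153/16$ |
| Market 2 | converges | $\chi_2=1+11z^{-2}$ has purely imaginary zeros |
| Market 3 | converges | its share is $5/6$ |
| Random, $\pi\approx(0.19,0.11,0.70)$ | converges almost surely | Theorem 5 |

## V. Conclusion

Without congestion, the position of the slack bus can decide whether iterative market coupling converges. For quadratic costs, a bus with half of the flexibility is a safe choice, and no smaller share ensures that a safe choice exists. Passing the reference among the markets with the right probabilities restores convergence on every network. We leave open whether a similar rule works when limits bind.

## Appendix A: The Proof of Theorem 1

### A. Preliminaries

Let $G$ be the inverse of $M$ with row and column $r$ deleted, padded with zeros in that row and column. Put $Q=GW$. Then $G_{ij}d_j$ is the expected number of visits to $j$ before the walk from $i$ crosses a tie-line or reaches $r$. So $Q_{ij}$ is the probability that the walk, stopped at $r$, makes a first crossing and lands at $j$. Consequently

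$$
G,Q\ge0,\qquad Q\mathbf 1+u=\mathbf 1,\qquad Q^n\to0.
$$

Conditioning on the first step gives $(Mu)_i=0$ for $i\ne r$. Thus $u^\top M\hat\theta=0$ whenever $\hat\theta_r=0$. With $f=W\theta$, system (2) is therefore equivalent to

$$
\hat\delta=Q\delta+u\xi,\qquad\hat\theta=G\big(f+\varphi(\hat\delta)\big),\qquad u^\top\big(f+\varphi(\hat\delta)\big)=0,\tag{8}
$$

where $\xi=\hat\delta_r$. The left side of the last equation increases in $\xi$ with slope at least $\sum_i\underline s_iu_i^2>0$. Hence the response exists, is unique, and is Lipschitz in $x$. Since $\sum\rho_k=\infty$, the limit of any convergent trajectory is a fixed point.

### B. Eigenvalues

Measure $x$ from the efficient point. For quadratic costs the response is then linear, say $\hat x=Jx$.

Let $|z|\ge1$, and consider the symmetric matrix $L=zM-W$. Dividing row $i$ by $zd_i$ gives $I-P_z$, where $P_z$ is the transition matrix of the walk with its tie-line entries multiplied by $1/z$. After row and column $r$ are deleted, $P_z$ is dominated in modulus by a nonnegative matrix of spectral radius less than $1$. So the corresponding submatrix of $L$ is invertible. Conditioning on the first step gives $(Lh)_i=0$ for $i\ne r$, and $h_r=1$.

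By (2), the equation $Jx=zx$ means

$$
(L\delta)_i=0\ \ (i\ne r),\qquad L\theta=zS\delta,\qquad\theta_r=0.
$$

The first condition gives $\delta=\delta_rh$. If $\delta_r=0$, then $\theta=0$, so for an eigenvector we may take $\delta=h$. The rows $i\ne r$ of the second condition then determine $\theta$. Row $r$ holds if and only if $h^\top(L\theta-zSh)=0$. But $h^\top L\theta=\theta^\top Lh=0$. Hence $z$ is an eigenvalue if and only if $\chi_r(z)=0$.

### C. Convergence

Suppose that every eigenvalue of $J$ has real part less than $1$. Choose $P\succ0$ with $(J-I)^\top P+P(J-I)=-I$, and put $V(x)=x^\top Px$. There are constants $c,c'>0$ with

$$
V(x^k)\le(1-c\rho_k+c'\rho_k^2)\,V(x^{k-1}).\tag{9}
$$

It follows that $x^k\to0$.

Now let $z$ be an eigenvalue with $\operatorname{Re}z\ge1$ and left eigenvector $\ell$. Then

$$
\ell^\top x^k=\ell^\top x^0\prod_{j\le k}\big(1+\rho_j(z-1)\big).
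$$

Each factor has modulus at least $1+\rho_j(\operatorname{Re}z-1)$. Unless $\ell^\top x^0=0$, the trajectory cannot tend to $0$, which is the only fixed point. If $\operatorname{Re}z>1$, it is unbounded. ∎

## Appendix B: The Proof of Theorem 2

Put $m=A-1$. Every line is now a tie-line.

### A. Part (a)

Suppose that $\chi_r(z)=0$ with $\operatorname{Re}z\ge1$. We show that $s_r\le c_A\sum_{i\ne r}s_i$.

Since $\chi_r>0$ on $[1,\infty)$, we may conjugate and assume $\operatorname{Im}z>0$. For $i\ne r$ we have $|h_i|\le1/|z|<1$, and $zh_i$ is a convex combination of the numbers $h_j$.

Let $\mathcal P\subset\mathbb C$ be the convex hull of all the points $\pm h_i$. Some $h_i$ is not real, because $\chi_r(z)=0$. So $\mathcal P$ is a symmetric polygon with $0$ in its interior, and $\pm1$ are vertices. List its vertices clockwise from $1$ to $-1$:

$$
v_k=|v_k|e^{-\mathrm i\Phi_k},\qquad0=\Phi_0<\Phi_1<\dots<\Phi_{p+1}=\pi.
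$$

The vertices $v_1,\dots,v_p$ have the form $\pm h_i$ for distinct $i\ne r$. Hence $p\le m$, and $zv_k\in\mathcal P$ for $1\le k\le p$.

*Step 1: the boundary spirals inward.* Fix $1\le k\le p$. Let $\ell(v)=\operatorname{Re}(ve^{\mathrm i\psi})/\varrho$ be the real-linear functional that equals $1$ on the edge $[v_{k-1},v_k]$. Here $\varrho>0$, and $\psi$ is within $\pi/2$ of both $\Phi_{k-1}$ and $\Phi_k$. Since $\ell\le1$ on $\mathcal P$,

$$
1\ge\ell(zv_k)=\operatorname{Re}z-\operatorname{Im}z\,\tan(\psi-\Phi_k).
$$

Thus $\psi\ge\Phi_k$. A point $v=|v|e^{-\mathrm i\Phi}$ of this edge therefore satisfies

$$
|v|=|v_{k-1}|\,\frac{\cos(\psi-\Phi_{k-1})}{\cos(\psi-\Phi)}\le|v_{k-1}|\cos(\Phi-\Phi_{k-1}).\tag{10}
$$

*Step 2: the polygon is thin.* Let $k$ be the last index with $\Phi_k<\pi/2$. If $k=m$, then $\operatorname{Im}(h_i^2)<0$ for every $i\ne r$, which contradicts $\chi_r(z)=0$. So $k\le m-1$.

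The edge $[v_k,v_{k+1}]$ meets the imaginary axis at a point $-\mathrm iy_0$, and

$$
y_0\le|v_k|\cos(\pi/2-\Phi_k).
$$

For $k<p$ this is (10). For $k=p$ the edge ends at $-1$, so $y_0\le|\operatorname{Im}v_k|$, which is the same bound.

Applying (10) to the earlier edges bounds $y_0$ by a product of at most $m$ cosines of nonnegative angles with sum $\pi/2$. By concavity of $\log\cos$, we get $y_0\le\cos^m(\pi/(2m))$. That is, $y_0^2\le c_A$.

*Step 3: conclusion.* Take a supporting line of $\mathcal P$ at $-\mathrm iy_0$. By symmetry, there is a real $c$ such that $|y-cx|\le y_0$ for all $v=x+\mathrm iy\in\mathcal P$. For such $v$,

$$
c_A\ge(y-cx)^2\ge y^2-x^2-2cxy=-\operatorname{Re}(v^2)-c\operatorname{Im}(v^2).
$$

Put $v=h_i$, multiply by $s_i$, and sum over $i\ne r$. Since $\sum_{i\ne r}s_ih_i^2=-s_r$, this gives $c_A\sum_{i\ne r}s_i\ge s_r$.

### B. Part (b)

Put $t=\alpha/(1-\alpha)<c_A$. Take the path $0,1,\dots,m$ with $r=0$ and $b_{v-1,v}=R^{-v}$. At first let $s_0=t$, $s_m=1$, and all other $s_v=0$.

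As $R\to\infty$, the walk moves straight to $0$ with probability tending to $1$. So $\chi_0(z)\to t+z^{-2m}$ uniformly on $|z|\ge1$. The limit vanishes at $z=t^{-1/(2m)}e^{\mathrm i\pi/(2m)}$, whose real part is $(c_A/t)^{1/(2m)}>1$.

By Hurwitz's theorem, $\chi_0$ has a zero with $\operatorname{Re}z>1$ for large $R$. Such a zero persists when a small part of $s_m$ is spread over the intermediate markets. Theorem 1 now applies. ∎

## Appendix C: The Proof of Theorem 3

By (8), the response acts on pairs $(\delta,f)$, with

$$
\hat f=W\hat\theta=Q^\top\big(f+\varphi(\hat\delta)\big).
$$

We show that this map is a contraction in a weighted maximum norm. Put $\bar S=\operatorname{diag}(\bar s_i)$. For $\epsilon>0$, define the positive vectors

$$
v=\mathbf 1+\epsilon(I-Q)^{-1}\mathbf 1,\qquad g=(I-Q^\top)^{-1}\big(Q^\top\bar Sv+\epsilon\mathbf 1\big).
$$

Take two inputs whose differences satisfy $|\Delta\delta|\le tv$ and $|\Delta f|\le tg$ entrywise. Write $\Delta\varphi=S'\Delta\hat\delta$, where $S'$ is diagonal with entries in $[\underline s_i,\bar s_i]$. The last equation of (8) gives

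$$
|\Delta\xi|\le t\,\frac{u^\top g+u^\top\bar SQv}{\sum_i\underline s_iu_i^2}.
$$

At $\epsilon=0$, the identity $u=(I-Q)\mathbf 1$ shows that the numerator is

$$
\sum_i\bar s_i(1-u_i)+\sum_i\bar s_iu_i(1-u_i)=\sum_i\bar s_i(1-u_i^2).
$$

By (5), we can fix $\epsilon>0$ so small that $|\Delta\xi|\le t$. Then

$$
|\Delta\hat\delta|\le t(Qv+u)=t(v-\epsilon\mathbf 1),\qquad|\Delta\hat f|\le tQ^\top(g+\bar Sv)=t(g-\epsilon\mathbf 1).
$$

So the map contracts by some factor $\gamma<1$. Round $k$ multiplies the distance from $(\delta,f)$ to its efficient value by at most $1-(1-\gamma)\rho_k$. Hence $(\delta^k,f^k)$ converges to that value. By (8), $\hat\theta^k$ converges to the efficient angles, and by (3) so does $\theta^k$.

For quadratic costs, allow equality in (5). We have $\chi_r(1)>0$, and every other $z$ with $\operatorname{Re}z\ge1$ has $|z|>1$. For such $z$, both $|h_i-u_i|\le(1-u_i)/|z|$ and $|h_i+u_i|\le1+u_i$ hold. Therefore

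$$
\Big|\chi_r(z)-\sum_is_iu_i^2\Big|\le\frac1{|z|}\sum_is_i(1-u_i^2)<\sum_is_iu_i^2.
$$

Thus $\chi_r(z)\ne0$, and Theorem 1 applies. ∎

## Appendix D: The Proof of Theorem 4

### A. Preliminaries

We first work in a larger class of systems. A *weighted tree* has a Laplacian $B$, node weights $\kappa_v\ge0$ that are not all zero, and flexibilities $s_v\ge0$ that are not all zero. Put $K=\operatorname{diag}(\kappa_v)$. On the half-plane $\mathbb H=\{\operatorname{Re}\sigma>0\}$, define

$$
Z(\sigma)=(\sigma K+B)^{-1},\qquad F_v(\sigma)=\sum_is_iZ_{iv}(\sigma)^2.
$$

The real part of $\sigma K+B$ is positive definite. So $Z$ exists, depends continuously on the data, and has $Z_{vv}\ne0$. Also $F_v>0$ for real $\sigma>0$.

The ratios $h_{iv}=Z_{iv}/Z_{vv}$ satisfy

$$
(\sigma\kappa_i+d_i)\,h_{iv}=\sum_jb_{ij}h_{jv}\quad(i\ne v),\qquad h_{vv}=1.\tag{11}
$$

The maximum principle gives $|h_{iv}|\le1$. If $\kappa_i=d_i/\Lambda$ for all $i$, then (11) is the first-step equation for (4) with single-bus markets. In that case

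$$
F_v(\sigma)=Z_{vv}(\sigma)^2\,\chi_v(1+\sigma/\Lambda).\tag{12}
$$

Call $v$ *unstable* if $F_v$ has a zero in $\mathbb H$, and *fragile* if $F_v$ takes a negative real value there. By Hurwitz's theorem, both properties survive small locally uniform changes of $F_v$. Each parameter below is fixed before the next is chosen.

### B. The Construction

*Step 1: the large market.* Choose $t\in(0,1)$ with $t/(1+t)>\alpha$, and $n\ge2$ with $t<c_{n+1}$. Take the path $0,\dots,n$ of Appendix B, with $\kappa_v=d_v$, $s_0=t$, $s_n=1$, and all other $s_v=0$. By (12), node $0$ is unstable.

Node $n-1$ is fragile. Indeed, as $\sigma\to\infty$,

$$
Z=\sigma^{-1}K^{-1}-\sigma^{-2}K^{-1}BK^{-1}+O(\sigma^{-3}).
$$

Since $s_{n-1}=0$, we have $T^4F_{n-1}(T\zeta)\to a\zeta^{-4}$ as $T\to\infty$, for some $a>0$. The limit is negative at $\zeta=e^{\mathrm i\pi/4}$, and Hurwitz's theorem applies.

*Step 2: making the other flexible nodes fragile.* Subdivide the line $(n-1,n)$ by a node $g$ with $\kappa_g=s_g=0$. Put a fraction $\tau$ of the line's reactance between $n-1$ and $g$. The old entries of $Z$ do not change, and for old nodes $i$,

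$$
Z_{gi}=(1-\tau)Z_{n-1,i}+\tau Z_{ni}.
$$

So $F_g\to F_{n-1}$ as $\tau\to0$. Fix $\tau>0$ so that $g$ is fragile. Then fix $s_g>0$ so small that $g$ stays fragile and $0$ stays unstable.

Now set $\kappa_g=\eta$. For small $\eta>0$ both properties persist, and we claim that $n$ becomes fragile too. Put $\sigma=\zeta/\eta$ and let $\eta\to0$. By (11),

$$
h_{in}\to0\quad(i\ne g,n),\qquad h_{gn}\to\frac{b_{gn}}{\zeta+d_g}.
$$

The $(n,n)$ entry of $(\sigma K+B)Z=I$ gives $\sigma\kappa_nZ_{nn}\to1$. Hence, locally uniformly on $\mathbb H$,

$$
\Big(\frac{\kappa_n}{\eta}\Big)^2F_n(\zeta/\eta)\to\zeta^{-2}\Big(1+\frac{s_gb_{gn}^2}{(\zeta+d_g)^2}\Big).
$$

Follow this limit along a quarter circle from $\zeta=T$ to $\zeta=\mathrm iT$, with $T$ large. The bracket stays near $1$ and ends with negative imaginary part. So the argument of the limit moves continuously from $0$ to a value below $-\pi$. The limit is therefore negative at some point of $\mathbb H$, which proves the claim. Fix such a small $\eta$.

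*Step 3: from fragile to unstable.* For $v\in\{g,n\}$, let $-\beta_v<0$ be a value of $F_v$ on $\mathbb H$. Attach $k$ leaves of weight zero to $v$, by lines of reactance $x_v=\sqrt{k\beta_v/s_v}$. Move the flexibility $s_v$ onto these leaves in equal parts.

The old entries of $Z$ do not change. A leaf $l$ of $v$ has $Z_{li}=Z_{vi}$ for $i\ne l$, and $Z_{ll}=Z_{vv}+x_v$. So $F$ is unchanged at the old nodes, while

$$
F_l=F_v+\frac{s_v}{k}\big(x_v^2+2x_vZ_{vv}\big)\to F_v+\beta_v\qquad(k\to\infty).
$$

Fix $k$ large. Every node with positive flexibility is now unstable.

*Step 4: returning to markets.* Attach to every node $v$ a path $v,v',v''$ whose two lines have susceptance $\Lambda\kappa_v/4+\sqrt\Lambda$. Move the flexibility of $v$ to $v''$. Give each node $i$ of the enlarged tree the weight $d_i/\Lambda$, so that (12) holds. As $\Lambda\to\infty$, the total weight of the triple $\{v,v',v''\}$ tends to the old $\kappa_v$.

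We claim that each new entry of $Z$ tends, locally uniformly, to the old entry for the corresponding triples. Let $y$ be column $j$ of the new $Z$. In the enlarged tree,

$$
(\operatorname{Re}\sigma)\,y^*Ky+y^*By=\operatorname{Re}y_j\le\|y\|.
$$

For $\Lambda\ge1$ and $\sigma$ in a compact subset of $\mathbb H$, the left side is at least a fixed positive multiple of $\|y\|^2$. So $y$ and $y^*By$ are bounded. Since the new susceptances tend to infinity, the differences of $y$ within each triple tend to zero. Adding the three equations of each triple shows that every limit point of $y$ solves the old system. That solution is unique, which proves the claim.

Fix $\Lambda$ large. Then every flexible bus $v''$ is unstable, and so is its only neighbor $v'$.

*Step 5: the remaining buses.* Let $\mathcal F$ be the present set of flexible buses. Give every other bus flexibility $\epsilon>0$. For small $\epsilon$, the buses of $\mathcal F$ and their neighbors stay unstable.

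Any other bus $r$ is at distance $q\ge2$ from $\mathcal F$. The expansion $h_i(z)=\sum_j\Pr_i(N=j)z^{-j}$ starts at the distance from $i$ to $r$. So, as $z\to\infty$,

$$
\chi_r(z)=\epsilon\big(1+O(z^{-2})\big)+a_rz^{-2q}\big(1+O(z^{-1})\big),
$$

where $a_r>0$ and the error terms do not depend on $\epsilon$. Put $z=\epsilon^{-1/(2q)}\zeta$. As $\epsilon\to0$, we get $\chi_r/\epsilon\to1+a_r\zeta^{-2q}$. The limit has a zero of argument $\pi/(2q)\le\pi/4$. Hence $\chi_r$ has a zero with $\operatorname{Re}z>1$ for small $\epsilon$.

There are finitely many buses, so one $\epsilon$ serves for all of them. By (12), every $\chi_r$ now has a zero with $\operatorname{Re}z>1$, and Theorem 1 gives (b). The share of bus $0''$ is as close to $t/(1+t)$ as we like when $s_g$ and $\epsilon$ are small. This gives (a). ∎

## Appendix E: The Proof of Corollary 1

First omit the limits, but impose balance as an inequality, as in [1]. While the quoted prices are positive, a market $i\ne r$ discards no power and responds as in (2). The slack returns

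$$
\hat\delta_r=\max\big\{0,\ \varphi_r^{-1}\big(-(W\theta)_r\big)\big\}.
$$

Since $\rho_k<1$, the quoted prices stay positive.

Next we show that the trajectories are uniformly bounded. We have $\hat\theta=Q\theta+G\varphi(\hat\delta)$, and the last term is bounded below because prices are nonnegative. With $v=(I-Q)^{-1}\mathbf 1$, the inequality $\theta\ge-cv$ is therefore preserved for large $c$. This bounds $\hat\delta_r$ above. The other returned prices are averages of quotes, so all prices are bounded above. In turn, an inequality $\theta\le c'v$ is preserved. Wide enough limits thus never bind, and the capacity prices stay at zero.

The response formulas define a Lipschitz map on the whole space. At a fixed point all prices equal some $\lambda$ with

$$
\lambda=\max\Big\{0,\ \varphi_r^{-1}\Big(-\sum_{i\ne r}\varphi_i(\lambda)\Big)\Big\}.
$$

The right side is nonincreasing in $\lambda$, so the efficient point is the only fixed point. Near it, the map is the affine map of Appendix A. A convergent trajectory must therefore eventually lie in the proper affine subspace $\ell^\top x=0$ found there, with $x$ measured from the efficient point.

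If the steps are small enough, each round is a bi-Lipschitz map. The starts that ever reach this subspace then form a countable union of null sets. ∎

## Appendix F: The Proof of Theorem 5

Measure $x$ from an efficient point. With reference $w_j$, the optimality conditions are

$$
M\hat\delta-W\delta=w_j\xi_j,\qquad M\hat\theta-W\theta=S\hat\delta,\qquad w_j^\top(\hat\theta-\theta)=0.
$$

Put $e=M^{-1}(W\theta+SM^{-1}W\delta)-\theta$. The first two equations give $\hat\theta-\theta=e+Hw_j\xi_j$. The third then gives $\xi_j=-w_j^\top e/\pi_j$. So the response is a well-defined linear map $J_j$. Each $J_j$ fixes the vector $(0,\mathbf 1)$, and hence acts on the quotient by common shifts of the angles.

Let $\bar J=\sum_j\pi_jJ_j$ and $(\bar\delta,\bar\theta)=\bar Jx$. By (7),

$$
M\bar\delta-W\delta=-\Omega e,\qquad\bar\theta-\theta=(I-H\Omega)e=(\nu M)^{-1}\Omega e.
$$

Writing $(\delta',\theta')=(\bar J-I)x$, we obtain

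$$
M\delta'+B\delta=-\nu M\theta',\qquad M\theta'+B\theta=S(\delta+\delta').\tag{13}
$$

We show that every eigenvalue $\sigma$ of $\bar J-I$ on the quotient has negative real part.

Suppose first that $\sigma\ne0$ and $\operatorname{Re}\sigma\ge0$. Then $\sigma$ is also an eigenvalue on the full space. Its eigenvector has $\delta\ne0$, by the first equation of (13). Eliminating $\theta$ gives

$$
\Big[\sigma(M+\nu S)+(2B+\nu S)+\sigma^{-1}BM^{-1}B\Big]\delta=0.
$$

Multiply by $\delta^*$ and take real parts. The first and third terms are nonnegative. The second is positive, because the network is connected and $S\ne0$. This is a contradiction.

Suppose next that $\sigma=0$, so that $\delta'=0$ and $\theta'=c\mathbf 1$. Summing the first equation of (13) over the buses gives $c=0$. Thus $B\delta=0$, and $\delta$ is constant. Summing the second equation gives $\delta=0$, and then $\theta$ is constant. So $x$ is zero in the quotient, and $0$ is not an eigenvalue.

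Choose a quadratic Lyapunov function $V$ for $\bar J-I$ on the quotient, as in Appendix A. Inequality (9) holds with $\mathbb E[V(x^k)\mid x^0,\dots,x^{k-1}]$ on the left. From some round on, $V(x^k)$ is thus a nonnegative supermartingale, and its mean tends to zero. Hence $V(x^k)\to0$ almost surely. In each round, the deviations of the prices, flows and dispatch are given by one of finitely many linear functions of the quotient state. So they also tend to zero. ∎
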